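# Globally Optimal Safe Trajectory Tracking of the One-Dimensional One-Phase Stefan Problem: An Alternation Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the largest deviation of the moving boundary of the classical one-dimensional one-phase Stefan problem from an arbitrary continuous reference. The initial state is known, and the boundary flux or temperature is bounded and nonnegative, which keeps the liquid above the melting point. Although the input enters the tracking error nonlinearly, every local minimizer on a finite horizon is shown to be global. When the optimal error exceeds the initial error, optimality is equivalent to a Chebyshev-type condition in which $n$ switches of a bang-bang input are matched by $n+1$ alternating extrema of the error. The optimal input is then unique up to the last of these extrema. This gives a necessary and sufficient test for a reference to be safely realizable. For a bounded nondecreasing reference, a positive optimal error is attained with an explicitly bounded number of switches, even on the infinite horizon. For second-order moving boundary dynamics, the test remains exact for $C^2$ references with positive speed and interface flux, and a saturated flux feedback is optimal up to a term proportional to the relaxation time.

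## I. INTRODUCTION

In casting, crystal growth and additive manufacturing, a phase interface must follow a schedule while heat is supplied from a distant boundary. The standard model is the Stefan problem, a heat equation on a domain whose endpoint moves according to the heat flux that reaches it [2]. The model is valid only while the liquid stays above the melting temperature. Controllers that preserve this safety condition while regulating the interface to a setpoint have been designed by backstepping [3] and by control barrier functions [4].

Time-varying references are harder. The series method of [5] computes a feedforward input for Gevrey references, and tracking controllers were proposed in [6], [7]. Local exact controllability to trajectories was proved in [8]. Koga and Krstic [1] treat safety and tracking together for a moving boundary with second-order dynamics. They assume that the reference is Gevrey and that the temperature given by the series is safe. This leaves open which references can be followed safely, and how closely the others can be followed.

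The second question has a long history. Jochum [9] posed it as a nonlinear approximation problem and applied a Gauss–Newton method. Later approaches use linear auxiliary problems [10] or adjoint equations [11]. For *linear* problems there is a global theory. Sattes, Glashoff and Pinkus obtained alternation and finite bang-bang theorems for best approximation through totally positive kernels [12], [13], and exactly trackable outputs of the heat equation are studied in [14]. Finite switching is not automatic, since it can fail for the heat equation with a terminal cost [15]. We know of no earlier characterization of the global minimizers for Stefan interface tracking.

This paper answers both questions for the classical one-dimensional one-phase problem with a bounded input and a known initial state. The key fact is that the nonlinear map from input to interface is strictly variation diminishing. Its proof uses the nodal-domain method of Sturm theory [16], [17], which has been applied to free boundaries in, for example, [18]. We add a rescaling argument that excludes the merging of two solutions whose inputs cross finitely often. The Borsuk–Ulam theorem, a classical tool in linear approximation [19], then yields improving perturbations without linearizing the system. The resulting alternation theorem is modeled on the linear ones in [12], [13]. For the second-order dynamics of [1] we prove an exact realizability test and a near-optimality bound, but no alternation theorem.

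## II. PROBLEM STATEMENT

### A. Stefan Problem with a Bounded Input

Let $u$ be the temperature above the melting point. After scaling temperature and time, the model is

$$u_t=u_{xx}\quad(0<x<s(t)),\qquad u(s(t),t)=0,\tag{1}$$

$$\varepsilon\ddot s+\lambda(s)\dot s=-u_x(s(t),t),\tag{2}$$

with $s(0)=s_0$ and $u(\cdot,0)=u_0$. We distinguish two cases.

- In the *first-order* model, $\varepsilon=0$ and the latent heat $\lambda$ is continuous and lies between two positive constants. The classical problem has $\lambda\equiv1$.
- In the *second-order* model of [1], $\varepsilon>0$, $\lambda\equiv1$ and $\dot s(0)=v_0$.

The input $q$ is either the flux or the temperature,

$$\text{(F)}\quad -u_x(0,t)=q(t),\qquad\qquad\text{(T)}\quad u(0,t)=q(t),$$

and it belongs to the weak-* compact set

$$\mathcal Q=\{q\in L^\infty(0,\infty):0\le q\le\bar q\},\qquad \bar q>0 .$$

Case (F) describes a heater of limited power. If $u_0\le\bar q$, case (T) describes all evolutions that obey the state constraint $0\le u\le\bar q$, including those that use cooling.

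**Assumption 1.** We have $s_0>0$, $u_0$ is continuous, and $0\le u_0(x)\le\Lambda(s_0-x)$. The constant $\Lambda$ is taken so that $\Lambda\ge\bar q$ under (F) and $\Lambda s_0\ge\bar q$ under (T). In the second-order model, $0\le v_0\le\Lambda$.

This assumption is in force throughout. Because inputs are only measurable, we use weak solutions. The curve $s$ is nondecreasing and Lipschitz, $\dot s$ is Lipschitz if $\varepsilon>0$, and $|u|\le C(s(t)-x)_+$. With $a=\varepsilon\ddot s+\lambda(s)\dot s$, we require

$$\iint u(\varphi_t+\varphi_{xx})+\int u_0\,\varphi(x,0)\,dx+\int q\,B\varphi\,dt=\int a(t)\,\varphi(s(t),t)\,dt\tag{3}$$

for smooth $\varphi$ vanishing for large $t$. Under (F), $\varphi_x(0,t)=0$ and $B\varphi=\varphi(0,t)$. Under (T), $\varphi(0,t)=0$ and $B\varphi=\varphi_x(0,t)$. Solutions on a finite time interval are defined in the same way.

**Lemma 1.** *Every $q\in\mathcal Q$ has a solution, and every solution satisfies*

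$$0\le u\le\Lambda(s(t)-x)_+,\qquad 0\le a\le\Lambda,\qquad 0\le\dot s\le\Lambda/\inf\lambda .\tag{4}$$

*In the first-order model, the solution up to time $t$ is uniquely determined by $q|_{(0,t)}$. Its interface $s_q$ depends continuously on $q$, from the weak-\* topology to that of locally uniform convergence.*

*Proof.* Fix a nondecreasing Lipschitz curve $s$ starting at $s_0$, and regard (3) as a linear problem for $(u,a)$. For smooth $s$ and $q$ it has a classical solution. Comparison on $t\le t'$ with $0$ and $\Lambda(s(t')-x)$ gives the first two bounds in (4). Weak-* limits give such a solution for general $s$ and $q$.

This solution is unique. Indeed, reflect the difference of two solutions evenly (F) or oddly (T), and extend it by zero to $t<0$. It solves the heat equation in $|x|<s(t)$ and vanishes on the lateral boundary, so it is zero. Hence $(u,a)$ depends weak-* continuously on $(s,q)$.

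Solving (2) with right side $a$ gives a new curve satisfying the last bound in (4). The Schauder–Tychonoff theorem provides a fixed point. Limits of solutions are solutions, so continuity of $q\mapsto s_q$ follows from uniqueness. Uniqueness is obtained after Lemma 3, whose proof does not use it. ∎

Thus every input in $\mathcal Q$ is safe. We work with the energy stored to the right of $x$,

$$W(x,t)=\int_x^\infty u(y,t)\,dy+\int_0^{s(t)}\lambda(y)\,dy+\varepsilon\dot s(t).$$

The total energy is $E(t)=W(0,t)$.

**Lemma 2.** *The function $W$ is continuous on $[0,\infty)^2$, and $W_t=W_{xx}$ for $0<x<s(t)$. Under (F), $\dot E=q$. Under (T), the even extension of $W$ satisfies $W_t-W_{xx}=2q(t)\delta_{x=0}$ in $|x|<s_0$.*

*Proof.* By (3), $u$ is smooth in the liquid and weakly continuous in time up to $t=0$. It is also locally bounded, so $W$ is continuous. Under (F), test functions $\varphi(t)$ give $\dot E=q$.

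Next take $\varphi=\int_0^x\psi\,dy$. Here $\psi$ is compactly supported in the open liquid region or, under (T), is even and compactly supported in $\{|x|<s_0,\ t>0\}$. Since $a=\frac{d}{dt}W(s(t),t)$, integration by parts turns (3) into

$$\iint_{x>0}W(\psi_t+\psi_{xx})+\int q(t)\,\psi(0,t)\,dt=0 .$$

This gives the remaining claims. ∎

### B. Optimal Safe Trajectory Tracking

Fix a horizon $t_f$ and bounded functions $\ell,h$ on $[0,t_f]$, with $\ell$ upper semicontinuous and $h$ lower semicontinuous. Define the lag, the lead and the cost by

$$e_+=\ell-s_q,\qquad e_-=s_q-h,\qquad J(q)=\max_{[0,t_f]}\max\{e_+,e_-\}.$$

For a continuous reference $s_{\rm r}$, the choice $\ell=h=s_{\rm r}$ gives $J(q)=\max|s_q-s_{\rm r}|$. In general, $J(q)\le0$ means $\ell\le s_q\le h$. This covers error funnels, waypoints, settling times and the prohibition of overshoot. We assume that the material is long enough. A given input needs only a length greater than $\sup h+J(q)$.

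**Problem:** For the first-order model, determine $\rho=\min_{\mathcal Q}J$ and the inputs that attain it.

The minimum exists by Lemma 1. No input can go below the trivial bound

$$J_0=\max\Big\{\tfrac12\max(\ell-h),\ \ell(0)-s_0,\ s_0-h(0)\Big\}.$$

For a single reference, $J_0$ is the initial error $|s_0-s_{\rm r}(0)|$.

## III. CONTROL DESIGN

Sections III and IV concern the first-order model, under either (F) or (T).

### A. Variation-Diminishing Property

Take two solutions with the same initial state and inputs $q_1,q_2\in\mathcal Q$. Set

$$f=q_1-q_2,\qquad D=W_1-W_2,\qquad m=\min(s_1,s_2),$$

$$\Omega_t=\{(x,\theta):0\le\theta\le t,\ 0\le x\le m(\theta)\}.$$

The function $D$ solves the heat equation inside $\Omega_t$ and vanishes at time zero. If $s_1\ge s_2$, then at $x=m$ we have $D=\int_{s_2}^{s_1}(\lambda+u_1)\,dy$ and $D_x=-u_1$. The other case is symmetric. On the right side $x=m(t)$, therefore,

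$$\operatorname{sign}D=\operatorname{sign}(s_1-s_2),\qquad DD_x\le0,\qquad D=0\Rightarrow D_x=0.\tag{5}$$

By (4), $D_x$ is continuous up to this side for $t>0$. Since $m$ is Lipschitz, the domain contains, below each point of this side, a region with a straight lateral edge ending at that point. Hopf's lemma [20] therefore applies there.

For a sign $\sigma$, call $\theta>0$ a *$\sigma$-time* if every interval $(\theta-r,\theta)$ contains a set of positive measure on which $\sigma f>0$.

**Lemma 3.** *If $P\in\Omega_t$ and $\sigma D(P)>0$, then a path in $\Omega_t\cap\{\sigma D>0\}$ joins $P$ to a point $(0,\theta)$, where $\theta$ is a $\sigma$-time.*

*Proof.* Take $\sigma=+$. Let $\mathcal C$ be the component of $\Omega_t\cap\{D>0\}$ containing $P$. It is relatively open and path connected, and $D$ attains a maximum on it. Let $\theta>0$ be the earliest time of a maximum point.

A maximum point at time $\theta$ cannot have $0<x<m(\theta)$, by the strong maximum principle. It cannot have $x=m(\theta)$, because Hopf's lemma would give $D_x>0$, contrary to (5). So $(0,\theta)$ is the only maximum point with time at most $\theta$.

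Suppose $f\le0$ a.e. on some $(\theta-r,\theta)$. Under (F), $D(0,\cdot)$ is nonincreasing there, which contradicts the choice of $\theta$. Under (T), the even extension of $D$ is a continuous distributional subsolution on $(-r,r)\times(\theta-r,\theta)$. For small $r$ it is strictly less than $D(0,\theta)$ on the parabolic boundary, which contradicts the weak maximum principle. ∎

If $f=0$ on $(0,t)$, there are no $\sigma$-times in $(0,t]$, so $D=0$ on $\Omega_t$. With (5), this proves the uniqueness in Lemma 1.

We also use a planar fact. Order the points of the right side of $\Omega_t$ upward, and continue along the top from right to left. Since $\Omega_t$ is a topological disk, the Jordan curve theorem gives:

**(O)** If two disjoint paths in $\Omega_t$ join points $P$ and $P'$ of this arc to $(0,\theta)$ and $(0,\theta')$, and $P$ precedes $P'$, then $\theta<\theta'$.

A *sign partition* of $(0,t]$ is a finite family of consecutive left-open, right-closed intervals covering $(0,t]$, on each of which $f\ge0$ a.e. or $f\le0$ a.e. If one of these intervals contains a $\sigma$-time, then $\sigma f\ge0$ and $f\not\equiv0$ on it.

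The next lemma shows that such an input difference cannot make two solutions merge.

**Lemma 4.** *Suppose that $(0,t^*]$ has a sign partition and that $D(\cdot,t^*)$ vanishes on an open subinterval of $(0,m(t^*))$. Then $f=0$ a.e. on $(0,t^*)$.*

*Proof.* Let the partition have $k$ intervals. Suppose $D(\cdot,t)$, with $t\le t^*$, takes strictly alternating signs at $n+1$ points. Lemma 3 gives a path from each point, and consecutive paths are disjoint. By (O), they end at ordered times of alternating type, so $n+1\le k$. Thus $D(\cdot,t)$ has fewer than $k$ sign changes.

By analyticity in $x$, $D(\cdot,t^*)\equiv0$. Let $t_*$ be the least time such that $D(\cdot,t)\equiv0$ for all $t\in[t_*,t^*]$. If $t_*=0$, Lemma 2 gives $f=0$. Suppose that $t_*>0$.

Move $(s_0/2,t_*)$ to the origin and rescale parabolically, so that $D$ solves the heat equation near $R=[-1,1]\times[-1,0]$. All time derivatives of $D$ vanish at $t=0$, since $\partial_t^jD=\partial_x^{2j}D$. By the choice of $t_*$ and analyticity, $D$ is nonzero at points with $|x|\le\frac12$ and $t<0$ arbitrarily close to $0$.

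For each integer $j\ge1$, the function

$$|D|e^{-\phi},\qquad \phi=j\log|t|-j\log(1-x^2),$$

therefore attains a positive maximum on $R$ at a point $(x_j,t_j)$ with $|x_j|<1$ and $t_j<0$. Taking $j$-th roots and comparing with the points just mentioned shows that $t_j\to0$.

Put $d_j=1-x_j^2$ and

$$\omega_j^2=(\phi_x^2-\phi_t)(x_j,t_j)=\frac{4j^2x_j^2}{d_j^2}+\frac{j}{|t_j|}.$$

Then

$$\frac{\omega_j^2d_j^2}{j}=4jx_j^2+\frac{d_j^2}{|t_j|}\to\infty,\qquad \omega_j^2|t_j|\ge j.\tag{6}$$

Introduce $\xi=\omega_j(x-x_j)$ and $\theta=\omega_j^2(t-t_j)$. By (6), the images of $R$ exhaust the plane. Moreover $|\phi_{xx}|\le4j/(1-x^2)^2$ and $|\phi_{tt}|=j/t^2$. So (6) also shows that the second derivatives of $\phi$ in the new variables tend to zero locally uniformly.

Along a subsequence, $\phi-\phi(x_j,t_j)$ thus converges to $\mu\xi-\nu\theta$, where $\mu^2+\nu=1$. By interior estimates, a further subsequence of $D/D(x_j,t_j)$ converges locally uniformly to a solution $U$ of the heat equation on $\mathbb R^2$ with

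$$U(0,0)=1,\qquad |U|\le e^{\mu\xi-\nu\theta}.$$

The function $V=e^{-\mu\xi+\mu^2\theta}U(\xi-2\mu\theta,\theta)$ also solves the heat equation, and $|V|\le e^{-\theta}$. For $\chi\in C_c^\infty(\mathbb R)$, let $\psi_\theta$ have Fourier transform $e^{\zeta^2\theta}\chi(\zeta)$. Then $\int V\psi_\theta\,d\xi$ is independent of $\theta$, and its modulus is at most

$$e^{-\theta}\|\psi_\theta\|_{L^1}\le C\,\|e^{(\zeta^2-1)\theta}\chi\|_{H^1}.$$

This tends to zero as $\theta\to+\infty$ if $\chi$ is supported in $|\zeta|<1$, and as $\theta\to-\infty$ if $\chi$ is supported in $|\zeta|>1$.

The Fourier transform of the bounded function $V(\cdot,0)$ is therefore supported in $\{\pm1\}$. Hence $V(\xi,0)=\cos\xi+b\sin\xi$ for some $b$, and $U(\cdot,0)$ changes sign infinitely often. For large $j$ in the subsequence, $D(\cdot,t_j)$ then has more than $k$ sign changes, a contradiction. ∎

**Proposition 1.** *Let $0<t_0<\dots<t_n$, and let $\sigma_0,\dots,\sigma_n$ be alternating signs with*

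$$\sigma_i\,(s_1-s_2)(t_i)\ge0,\qquad i=0,\dots,n.$$

*Suppose that $f\not\equiv0$ on $(0,t_0)$ and that $I_0,\dots,I_{k-1}$ is a sign partition of $(0,t_n]$. Then $k\ge n+1$. If $k=n+1$, then $\sigma_if\ge0$ and $f\not\equiv0$ on $I_i$ for every $i$.*

*Proof.* Let $P_i=(m(t_i),t_i)$. We first show that every neighborhood of $P_i$ in $\Omega_{t_i}$ contains a point where $\sigma_iD>0$. Otherwise $\sigma_iD\le0$ near $P_i$, and (5) gives $D=D_x=0$ at $P_i$. By Lemma 4 and the strong maximum principle, $\sigma_iD<0$ at nearby points with $x<m(t)$. Hopf's lemma then gives $D_x(P_i)\neq0$, a contradiction.

We construct paths $\Gamma_n,\dots,\Gamma_0$ in this order. The path $\Gamma_i$ lies in $\Omega_{t_i}$ and has two parts:

- a short arc in $\{t>t_{i-1}\}$, where $t_{-1}=0$, from $P_i$ to a point at which $\sigma_iD>0$;
- a path from Lemma 3, which ends at $(0,\theta_i)$ with $\theta_i$ a $\sigma_i$-time.

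For $i<n$, the point $P_i$ is not on $\Gamma_{i+1}$. It is earlier than the first part, and its sign excludes it from the second. We can therefore take the short arc of $\Gamma_i$ disjoint from the compact set $\Gamma_{i+1}$. The second part of $\Gamma_i$ misses $\Gamma_{i+1}$ for the same two reasons.

By (O), $\theta_0<\dots<\theta_n$. These times have alternating types, so they lie in $n+1$ different intervals of the partition. Both conclusions follow. ∎

### B. Input Corrections with Prescribed Crossings

We say that $q$ is *saturated in direction $+$* on an interval if $q=\bar q$ a.e. there, and *in direction $-$* if $q=0$ a.e. there. A compact set $A\subset(0,\infty)$ of positive measure is *$\sigma$-free* if $q+\kappa\sigma1_A\in\mathcal Q$ for some $\kappa>0$. Every open interval on which $q$ is not saturated in direction $\sigma$ contains a $\sigma$-free set. For compact sets, $A<A'$ means $\max A<\min A'$.

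**Proposition 2.** *Let $q\in\mathcal Q$, let $\sigma_0,\dots,\sigma_n$ alternate, and let $A_0<\dots<A_n$, with $A_i$ being $\sigma_i$-free. Let $z_1<\dots<z_n$ satisfy $\max A_i<z_i$, and put $z_0=\operatorname{ess\,inf}A_0$ and $z_{n+1}=\infty$. Then there are inputs $\tilde q\in\mathcal Q$, arbitrarily close to $q$ in $L^\infty$, such that*

$$s_{\tilde q}=s_q\ \text{ on }[0,z_0],\qquad \sigma_i(s_{\tilde q}-s_q)>0\ \text{ on }(z_i,z_{i+1}),\quad i=0,\dots,n.$$

*Proof.* For $b$ on a small sphere centered at the origin of $\mathbb R^{n+1}$, define

$$q^b=q+\sum_{i=0}^n\max(b_i,0)\,\sigma_i1_{A_i}\in\mathcal Q .$$

The map $b\mapsto(s_{q^b}(z_1),\dots,s_{q^b}(z_n))\in\mathbb R^n$ is continuous. By the Borsuk–Ulam theorem, it takes the same value at some pair $b,-b$. Thus $d=s_{q^b}-s_{q^{-b}}$ vanishes at $z_1,\dots,z_n$, while the input difference is

$$f=\sum_i b_i\sigma_i1_{A_i}.$$

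Let $p$ be the first index with $b_p\ne0$, and suppose $p\ge1$. Then $f$ has a sign partition with $n-p+1$ intervals. Proposition 1 applies at the $n-p+1$ zeros $z_p,\dots,z_n$ with either choice of alternating signs, and the two conclusions are incompatible. Hence $p=0$. Exchanging $b$ and $-b$ if needed, we have $b_0>0$.

Now let $t\in(z_j,z_{j+1})$ and consider the $n+1$ points $z_1,\dots,z_j,t,z_{j+1},\dots,z_n$. If $\sigma_jd(t)\le0$, Proposition 1 with the signs $-\sigma_i$ gives $b_0<0$, which is false. So $\sigma_jd(t)>0$.

Proposition 1 with the signs $\sigma_i$ now gives $b_i>0$ for all $i$. Consequently $q^{-b}=q$, and $\tilde q=q^b$ has the required properties. ∎

## IV. OPTIMALITY ANALYSIS

An *alternation* of an input $q\in\mathcal Q$ consists of alternating signs $\sigma_0,\dots,\sigma_n$, where $n\ge0$, and times

$$0<t_0<\dots<t_n\le t_f,\qquad 0=\tau_0\le\tau_1\le\dots\le\tau_{n+1}=t_n,\qquad \tau_{i+1}\le t_i,$$

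such that $q$ is saturated in direction $\sigma_i$ on $(\tau_i,\tau_{i+1})$. Its *level* is $\min_i e_{\sigma_i}(t_i)$.

In words, $q$ is bang-bang on $(0,t_n)$ with at most $n$ switches. Each full-input phase is matched with a later reading of the lag, and each zero-input phase with a later reading of the lead. One forward solution of (1)–(2) determines the level.

**Theorem 1.** *Consider the first-order model under Assumption 1, with actuation (F) or (T).*

*(a) Every alternation of every input has level at most $\rho$.*

*(b) If $J(q)>J_0$, the following are equivalent:*

1. *$q$ is a local minimizer of $J$ on $\mathcal Q$ in the $L^\infty$ norm;*
2. *$q$ is a global minimizer;*
3. *$q$ has an alternation of level $J(q)$.*

*In that case every minimizer equals $q$ a.e. on $(0,t_n)$.*

*(c) Let $\delta\ge\rho$ and $\delta>\frac12\max(\ell-h)$. Then some bang-bang input with finitely many switches satisfies $J\le\delta$. It has at most $M$ switches, where $M$ is the length of the longest increasing sequence of times at which its lag and lead alternately equal $\delta$.*

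An input with $J(q)=J_0$ is optimal in any case, so *every local minimizer is global*. If $\rho>J_0$, parts (a) and (b) give the exact duality

$$\min_{q\in\mathcal Q}J(q)=\max\{\text{level of an alternation}\}.\tag{7}$$

Any bang-bang candidate with an alternation thus brackets the global optimum between its level and its cost. The next three subsections prove the theorem.

### A. Lower Bound and Uniqueness

Let $q$ have an alternation of level $\gamma$, and suppose $J(\tilde q)\le\gamma$. Then $\sigma_i(s_{\tilde q}-s_q)(t_i)\ge0$ for all $i$. By saturation, $f=\tilde q-q$ satisfies $\sigma_if\le0$ on $(\tau_i,\tau_{i+1})$.

Suppose $f\not\equiv0$ on $(0,t_n)$, and let $p$ index the first of these intervals on which $f\not\equiv0$. Since $\tau_{p+1}\le t_p$, Proposition 1 applies to the points $t_p,\dots,t_n$ and the partition

$$(0,\tau_{p+1}],\ (\tau_{p+1},\tau_{p+2}],\ \dots,\ (\tau_n,t_n].$$

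It shows that none of these intervals is empty, and that $\sigma_pf\ge0$ and $f\not\equiv0$ on the first. This contradicts $\sigma_pf\le0$.

Hence $\tilde q=q$ on $(0,t_n)$, and so $J(\tilde q)\ge\gamma$. This proves (a), the implication 3 ⇒ 2, and the uniqueness in (b). The implication 2 ⇒ 1 is trivial.

### B. Necessity of Alternation

Let $q$ be a local minimizer with $\gamma=J(q)>J_0$. The sets $K^\pm=\{e_\pm=\gamma\}$ are compact and do not contain $0$. They are disjoint because $e_++e_-=\ell-h<2\gamma$. Their union therefore splits into finitely many compact blocks $K_0<\dots<K_n$, with $K_i\subset K^{\sigma_i}$ and alternating signs. Put $t_i=\min K_i$.

Set $\tau_0=0$. Let $\tau_{i+1}$ be the largest $\tau\in[\tau_i,t_i]$ such that $q$ is saturated in direction $\sigma_i$ on $(\tau_i,\tau)$. If $\tau_{i+1}=t_i$ for some $i$, the points $t_0,\dots,t_i$ give an alternation of level $\gamma$, as required.

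Otherwise, every right neighborhood of $\tau_{i+1}$ contains a $\sigma_i$-free set. Choose such sets in descending order, with

$$A_n\subset(\tau_{n+1},t_n),\qquad A_i\subset\big(\tau_{i+1},\min\{t_i,\min A_{i+1}\}\big).$$

For $i\ge1$, choose $z_i<t_i$ greater than both $\max A_i$ and $\max K_{i-1}$. With $z_0$ and $z_{n+1}$ as in Proposition 2, we have $K_i\subset(z_i,z_{i+1})$ for all $i$.

Replace $q$ by the input $\tilde q$ of that proposition. On $[z_i,z_{i+1}]\cap[0,t_f]$, the function $e_{\sigma_i}$ does not increase, and it strictly decreases on $K_i$. The maximum of $e_{-\sigma_i}$ on this set is below $\gamma$, and it stays so when $\tilde q$ is close to $q$. On $[0,z_0]$, both functions are unchanged and below $\gamma$.

By upper semicontinuity, $J(\tilde q)<\gamma$. This contradicts local minimality and proves 1 ⇒ 3.

### C. Finite Switching on the Whole Horizon

Put $t'=t_f+1$. Among the inputs with $J\le\delta$, choose $q$ to maximize $s_q(t')$. This is possible by Lemma 1.

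Split the disjoint compact sets $K^+=\{e_+=\delta\}\cup\{t'\}$ and $K^-=\{e_-=\delta\}$ into alternating blocks $K_0<\dots<K_n$. Then $n\le M<\infty$ and $\sigma_n=+$. Choose $y_i$ strictly between $K_{i-1}$ and $K_i$, and set $y_0=0$ and $y_{n+1}=\infty$.

Starting from $\tau_{n+1}=t'$, let $\tau_i$ be the smallest $\tau\in[0,\tau_{i+1}]$ such that $q$ is saturated in direction $\sigma_i$ on $(\tau,\tau_{i+1})$. If $\tau_0=0$, then $q$ is bang-bang on $(0,t')$ with at most $n$ switches. Continuing it by its last value gives the required input.

Suppose $\tau_0>0$. Then every left neighborhood of $\tau_i$ contains a $\sigma_i$-free set. Let $p\le n$ be the largest index with $\tau_p>y_p$. Choose free sets

$$A_p\subset(y_p,\tau_p),\qquad A_i\subset(\max A_{i-1},\tau_i)\quad(i>p).$$

For $i>p$ we have $\max A_i<\tau_i\le y_i$. Proposition 2, with nodes $y_{p+1},\dots,y_n$, gives inputs $\tilde q$ close to $q$ such that

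$$\sigma_i(s_{\tilde q}-s_q)\ge0\ \text{ on every }[y_i,y_{i+1}],\qquad s_{\tilde q}(t')>s_q(t').$$

On $[y_i,y_{i+1}]\cap[0,t_f]$, the function $e_{\sigma_i}$ does not increase and $e_{-\sigma_i}$ stays below $\delta$. Thus $J(\tilde q)\le\delta$, which contradicts the choice of $q$. This completes the proof of Theorem 1. ∎

### D. Number of Switches

The following bound applies to monotone bounded references, as considered in [1], without any smoothness or realizability assumption.

**Corollary 1.** *In the setting of Theorem 1, let $s_{\rm r}$ be continuous and nondecreasing on $[0,\infty)$, with finite limit $\bar s_{\rm r}$. Put $\rho_\infty=\inf_{\mathcal Q}\sup_{t\ge0}|s_q-s_{\rm r}|$. For every positive $\delta\ge\rho_\infty$, there is a bang-bang input with $\sup_{t\ge0}|s_q-s_{\rm r}|\le\delta$ and at most*

$$2+\frac{\bar s_{\rm r}-s_{\rm r}(0)}{\delta}$$

*switches on $(0,\infty)$. In particular, a positive optimal error is attained with finitely many switches.*

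*Proof.* Apply Theorem 1(c) on $[0,t_f]$ with $\ell=h=s_{\rm r}$. Since $s_q$ is nondecreasing, each passage from $e_-=\delta$ to $e_+=\delta$ requires $s_{\rm r}$ to increase by at least $2\delta$. An alternating sequence of length $M$ contains at least $(M-2)/2$ such passages. This gives the bound for every $t_f$.

Now let $t_f\to\infty$. Along a subsequence the initial value of the input is fixed and the switching times converge in $[0,\infty]$. Lemma 1 passes the error bound to the limit. ∎

On a fixed horizon, a near-optimal input needs few switches whatever the reference is.

**Proposition 3.** *There are constants $C,\kappa>0$, depending only on the first-order model, its initial state and $t_f$, with the following property. For every $q\in\mathcal Q$ and $N\ge1$, some bang-bang input $q_N$ with at most $N$ switches satisfies*

$$\max_{[0,t_f]}|s_q-s_{q_N}|\le Ce^{-\kappa\sqrt N}.$$

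*Proof.* By Markov's moment theorem [21], there is such a $q_N$ for which $f=q-q_N$ is orthogonal on $(0,t_f)$ to all polynomials of degree less than $N$.

For $t>0$, let $G=\operatorname{erfc}(x/(2\sqrt t))$ under (F) and $G=(\pi t)^{-1/2}e^{-x^2/(4t)}$ under (T). Set $G=0$ for $t\le0$, and define

$$D^0(x,t)=\int_0^{t_f}G(x,t-\tau)f(\tau)\,d\tau .$$

For $s_0\le x\le s_0+\Lambda t_f/\inf\lambda$, Cauchy's estimates give $|\partial_t^kG|+|\partial_t^kG_x|\le C^{k+1}(k!)^2$. For $N\ge2k$, Jackson's theorem approximates a function $g$ by polynomials of degree less than $N$ to within $(C/N)^k\|g^{(k)}\|_\infty$. Taking $k$ to be a small multiple of $\sqrt N$ gives

$$|D^0|+|D^0_x|\le\mu:=Ce^{-\kappa\sqrt N}$$

for these $x$ and $t\le t_f$.

Let $D$ correspond to $q$ and $q_N$, and put $H=\mu\big(1+(x^2+2t)/(2s_0)\big)$. The function $D-D^0-H$ solves the heat equation and is negative initially. Under (F) it is negative at $x=0$. Under (T) its even extension solves the heat equation across $x=0$.

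An earliest positive maximum on $\Omega_{t_f}$ would thus lie on $x=m(t)$. There we would have $D>0$ and, by Hopf's lemma, $D_x>H_x-\mu\ge0$. This contradicts (5). The same argument applies to $-D$, so $|D|\le H+\mu$ on $x=m(t)$. Finally, $|D|\ge(\inf\lambda)|s_q-s_{q_N}|$ there. ∎

## V. SAFE REFERENCES AND THE SECOND-ORDER MOVING BOUNDARY

### A. Exact Realizability

Call $s_{\rm r}$ *safely realizable* on $[0,t_f]$ if it is the interface of a solution with the given initial state and some $q\in\mathcal Q$. For a prescribed initial state and input bound, the next theorem decides the safety property that Assumption 5 of [1] postulates.

**Theorem 2.** *Let Assumption 1 hold, with actuation (F) or (T). Let $s_{\rm r}$ be continuous with $s_{\rm r}(0)=s_0$, and take $\ell=h=s_{\rm r}$.*

*(a) In the first-order model, $s_{\rm r}$ is safely realizable if and only if no bang-bang input has an alternation of positive level.*

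*(b) In the second-order model, suppose that $s_{\rm r}\in C^2[0,t_f]$, $\dot s_{\rm r}(0)=v_0$, $\dot s_{\rm r}>0$ and $\varepsilon\ddot s_{\rm r}+\dot s_{\rm r}>0$. Define*

$$\lambda(s_{\rm r}(t))=1+\varepsilon\,\ddot s_{\rm r}(t)/\dot s_{\rm r}(t),$$

*extended continuously by constants. Then $s_{\rm r}$ is safely realizable if and only if it passes the test in (a) for the first-order model with this latent heat.*

By (4), the non-strict forms of the two inequalities in (b) are necessary for realizability.

*Proof.* In (a) we have $J_0=0$, and realizability means $\rho=0$. If $\rho=0$, Theorem 1(a) excludes positive levels. If $\rho>0$, (7) provides one.

In (b), the function $\lambda$ is continuous and positive, and $\lambda(s_{\rm r})\dot s_{\rm r}=\varepsilon\ddot s_{\rm r}+\dot s_{\rm r}$. With $s=s_{\rm r}$, identity (3) on $[0,t_f]$ is therefore the same for the two models. A pair $(u,q)$ realizes $s_{\rm r}$ in one model exactly when it does so in the other. ∎

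### B. Near-Optimal Energy-Shaping Control

Consider (F) with $\lambda\equiv1$. Let $q^*$ be optimal for the first-order model, with solution $(u^*,s^*)$ and energies $W^*$ and $E^*$. The plant may have $\varepsilon\ge0$ and a different initial state. Both initial states satisfy Assumption 1, and their mismatch is

$$\eta=\sup_{x\ge0}|W(x,0)-\varepsilon v_0-W^*(x,0)| .$$

We use the energy-shaping law of [1] with the optimal feedforward input and a saturation:

$$q=\operatorname{sat}_{[0,\bar q]}\big(q^*-c\,(E-E^*)\big),\qquad c\ge0.\tag{8}$$

Since $\dot E=q$, this is a scalar Lipschitz ODE for $E$. It determines $q\in\mathcal Q$, and Lemma 1 gives a closed-loop solution.

**Theorem 3.** *In this setting, for every $\varepsilon\ge0$ and $c\ge0$, the closed loop satisfies*

$$u\ge0,\qquad |s(t)-s^*(t)|\le\eta+\varepsilon\Lambda\quad\text{for all }t\ge0.$$

*Its cost exceeds the infimum over $\mathcal Q$ for the same plant by at most $2(\eta+\varepsilon\Lambda)$.*

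*Proof.* Safety follows from Lemma 1. Let $D=W-W^*$ and $m=\min(s,s^*)$. Initially,

$$-\eta\le D\le\eta+\varepsilon\Lambda.\tag{9}$$

By (8), $(E-E^*)\frac{d}{dt}(E-E^*)\le0$, so (9) persists at $x=0$. At $x=m(t)$, the definition of $W$ and (4) give

$$\begin{aligned}s\ge s^*&\ \Rightarrow\ D\ge s-s^*\ \text{ and }\ D_x\le0,\\ s\le s^*&\ \Rightarrow\ D\le\varepsilon\Lambda-(s^*-s)\ \text{ and }\ D_x\ge0.\end{aligned}\tag{10}$$

An earliest maximum above $\eta+\varepsilon\Lambda$ would lie on $x=m(t)$ and have $D_x>0$. Then (10) gives $D\le\varepsilon\Lambda$, a contradiction. An earliest minimum below $-\eta$ would have $D_x<0$ there, and (10) gives $D\ge0$, again a contradiction. So (9) holds throughout, and (10) yields the interface bound.

The closed-loop cost is therefore at most $\rho+\eta+\varepsilon\Lambda$. The argument did not use optimality of $q^*$. Applied with $c=0$ to an arbitrary input in $\mathcal Q$, it shows that every plant trajectory has cost at least $\rho-\eta-\varepsilon\Lambda$. ∎
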